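# Worst-Case Accuracy of the Lambert W Latency Formula for Coded Computation in Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loads for coded computation in heterogeneous clusters are commonly designed from a surrogate latency $T^\star$, the earliest time at which the expected returned work can equal the size of the job. For shifted exponential runtimes, $T^\star$ is expressed by the Lambert $W$ function, and it is asymptotically exact when the cluster grows with fixed worker parameters. We study how wrong it can be when the parameters are arbitrary. Runtimes are independent and proportional to the real-valued loads, and $\delta$ denotes the largest share of one worker in $1/T^\star$. For all continuous runtime distributions with $T^\star>0$, every allocation has expected latency at least $T^\star/(1+\delta)$. That is, the formula becomes a true lower bound once one copy of the best worker is added. Identical workers with uniform runtimes attain this bound. For runtimes with increasing failure rate on average, which include the shifted exponential, capping the loads achieves $(1+(\kappa+o(1))\delta^{1/3})T^\star$ as $\delta\to0$, where $\kappa=\frac32(2\pi)^{-1/3}$. The exponent and the constant are optimal, already for two equal groups of shifted exponential workers whose parameters depend on the cluster size.

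## I. Introduction

A distributed computation is often delayed by a few slow workers, called *stragglers*. Coded computation [1] reduces this delay by redundancy. To multiply a matrix of $k$ rows by a vector, the master encodes the rows with a maximum distance separable (MDS) code, distributes the coded rows, and decodes from the first $k$ inner products that come back.

With heterogeneous workers, the master must also decide how many rows each worker receives. The expected latency is hard to optimize, so existing designs replace it by a deterministic quantity. Reisizadeh *et al.* [2] maximize the expected number of rows returned by a deadline. Kim, Park, and Choi [3] divide the workers into groups of identical machines and balance the expected order statistics of the groups. Both approaches lead to the same loads, which we call the *Lambert allocation*, and to the same latency formula $T^\star$. Balancing under equal loads is studied in [4], and the expected return is used for systems with several masters in [5], [6].

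The guarantees behind these designs are asymptotic. The work of [2] requires all worker parameters to be $\Theta(1)$ as the number of workers $N$ grows. The work of [3] fixes the groups and lets each grow linearly in $N$. It also presents $T^\star$ as a lower bound on the expected latency. The derivation replaces harmonic sums by logarithms and treats the number of finishing workers in each group as deterministic, and we will see that this bound can fail for every $N$. This leads to our question: *on each side, how far can the minimum expected latency be from $T^\star$ if nothing is assumed about how different the workers are?*

The two sides behave very differently. Suppose that $N$ shifted exponential workers contribute equally to $1/T^\star$. Then the optimum is never below $T^\star$ by more than a fraction $1/(N+1)$. It can exceed $T^\star$ by a fraction asymptotic to $0.8128\ldots\times N^{-1/3}$, and this is the worst case. The excess is larger than the order $N^{-1/2}$ suggested by the central limit theorem. It arises when one group is nearly deterministic and another is nearly memoryless.

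The closest non-asymptotic results that we know concern order statistics of independent non-identical variables, which correspond to equal loads. Gordon, Litvak, Schütt, and Werner [7] bound their means from below, up to a constant factor, under the condition $\Pr(X_i\le x)\le c_ix$; see also [8]. Litvak and Tikhomirov [9] compare their medians with quantiles of the averaged distribution, again up to constant factors. Constant factors do not resolve the errors studied here. Our lower bound has the form of the Bulow–Klemperer theorem [10], in which one extra bidder makes up for a simpler auction, although we do not use that theorem. Its proof conditions on the threshold set by all other workers, a device familiar from priority sampling [11].

*Contribution:* Our results, all for the model of Section II, are as follows.

- We prove an exact identity for the expected work returned at the completion time. It gives the lower bound $T^\star/(1+\delta)$ for every allocation and all continuous runtime distributions with $T^\star>0$. The bound is attained for every $N$ by uniform runtimes (Theorem 1).
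- For runtimes with increasing failure rate on average (IFRA), we give an explicit capped allocation with expected latency at most $T^\star/(1-3\delta^{1/3})$ when $\delta<1/27$ (Theorem 2). The uncapped Lambert allocation can need $(N-1)T^\star$ even when $\delta=1/N$.
- We show that the worst relative excess of the optimum over $T^\star$ is $(\kappa+o(1))\delta^{1/3}$ as $\delta\to0$, both in the IFRA class and in the grouped shifted exponential model of [3] (Theorem 3).

*Notations:* We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\mathcal H_N=\sum_{i\in[N]}1/i$. For an event $\mathcal E$, we put $E[Z;\mathcal E]=E[Z\mathbf 1_{\mathcal E}]$. The standard normal distribution function is $\Phi$, and $W_{-1}$ is the lower branch of the Lambert $W$ function. Logarithms are natural.

## II. System Model, Model Assumptions, and Problem Formulation

This section specifies the computation, the runtime distributions, and the two quantities to be compared.

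### A. Computation Model

The $k$ rows of a matrix are encoded by an $(n,k)$ MDS code. Worker $i\in[N]$ receives $l_i\ge0$ coded rows, where $n=\sum_il_i\ge k$. It returns all of its inner products together at time $T_i=l_iX_i$. The number of rows returned by time $t$ and the latency are
$$R(t)=\sum_{i\in[N]}l_i\mathbf 1\{T_i\le t\},\qquad T=\inf\{t\ge0:R(t)\ge k\}.$$
The first model of [3] divides all times by $k$, which changes none of our ratios.

As in [2], [3], loads are real numbers. Our lower bounds cover integer loads as a special case. Rounding a positive load up multiplies $T_i$ by at most $1+1/l_i$, which is negligible for a given cluster and large $k$.

### B. Runtime Distribution Model

The variables $X_i$ are independent and positive, with continuous distribution functions $F_i$. We define the *rate* of worker $i$ by
$$c_i=\sup_{x>0}\frac{F_i(x)}{x},$$
and assume that it is finite. The supremum over $l_i$ of the expected return $l_iF_i(t/l_i)$ is then $c_it$. Let $x_i^*$ be a maximizer of $F_i(x)/x$, or $x_i^*=0$ if there is none, and put $q_i=F_i(x_i^*)=c_ix_i^*$.

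The main example is the shifted exponential distribution $F_i(x)=1-e^{-\mu_i(x-\alpha_i)}$, $x\ge\alpha_i$, with $\alpha_i,\mu_i>0$. Let $z_i=-W_{-1}(-e^{-(\alpha_i\mu_i+1)})$. Thus $z_i>1$ and $z_i-\log z_i=1+\alpha_i\mu_i$. Differentiation gives
$$x_i^*=\frac{z_i-1}{\mu_i},\qquad q_i=1-\frac1{z_i},\qquad c_i=\frac{\mu_i}{z_i}.\tag{1}$$

Upper bounds need some assumption on the tails, since $E[T]$ can otherwise be infinite. We use a standard class from reliability theory [12]. A distribution $F$ is *IFRA* if $-x^{-1}\log(1-F(x))$ is nondecreasing in $x>0$. Every distribution with nondecreasing hazard rate is IFRA. Examples are the shifted exponential, the uniform, and the shifted Weibull with shape parameter at least one.

### C. Problem Formulation

Let $\lambda(\boldsymbol l)=E[T]$, and let $\lambda^{\mathrm{opt}}$ be its infimum over all allocations. Identical workers are allowed to receive different loads. We define
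$$C=\sum_{i\in[N]}c_i,\qquad T^\star=\frac kC,\qquad l_i^*=\frac{T^\star}{x_i^*},\qquad \delta=\frac{\max_ic_i}{C},$$
where $l_i^*=\infty$ if $x_i^*=0$. By (1), in the shifted exponential model $T^\star$ and $\boldsymbol l^*$ are the latency and the loads of [3, Theorem 2]. The quantity $1/\delta$ is the size of the cluster in units of its best worker, and it equals $N$ when all rates agree.

Our goal is to bound $\lambda^{\mathrm{opt}}/T^\star$ in terms of $\delta$ alone. The ratio $\lambda(\boldsymbol l)/T^\star$ is unchanged if all $X_i$ are multiplied by one constant, or if $k$ and all loads are multiplied by one constant. We use both normalizations freely.

## III. Bounds on the Minimum Expected Latency

We first prove the lower bound. Next, we introduce the capped allocation and bound its latency for finite clusters. Finally, we determine the asymptotic worst case.

### A. Lower Bound with One Extra Worker

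In this subsection, workers with zero load are omitted from sums. Let $m_i(t)=l_iF_i(t/l_i)$. Since the $F_i$ are continuous, there is almost surely a unique worker $J$ with $T_J=T$.

At a deterministic time, $E[R(t)]=\sum_im_i(t)$. The next lemma shows that the same formula holds in expectation at the random time $T$, provided that the last worker is counted twice.

**Lemma 1.** *For every allocation,*
$$E[R(T)]=E\Big[\sum_im_i(T)+m_J(T)\Big].\tag{2}$$

*Proof.* Fix $i$ and condition on the runtimes of all other workers. Let $\tau_-\le\tau_+$ be the first times $t\ge0$ at which those workers have returned at least $k-l_i$ and at least $k$ rows, respectively. The value $\tau_+=\infty$ is allowed. Then
$$T=\min\{\tau_+,\max\{\tau_-,T_i\}\}.\tag{3}$$
Put $U=F_i(X_i)$, $a=F_i(\tau_-/l_i)$, and $b=F_i(\tau_+/l_i)$. The variable $U$ is uniform on $[0,1]$. Up to null events, (3) gives
$$\{T_i\le T\}=\{U\le b\},\qquad\{J=i\}=\{a\le U\le b\},\qquad F_i(T/l_i)=\min\{b,\max\{a,U\}\}.$$
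Hence, conditionally,
$$E[F_i(T/l_i)]=b-\int_a^bu\,du,\qquad E[F_i(T/l_i);J=i]=\int_a^bu\,du.$$
These two terms add up to $b=\Pr(T_i\le T)$. We remove the conditioning, multiply by $l_i$, and sum over $i$. ∎

**Theorem 1.** *For independent continuous runtimes with finite rates, every allocation satisfies*
$$\lambda(\boldsymbol l)\ \ge\ \frac{k}{C+\max_ic_i}=\frac{T^\star}{1+\delta}.\tag{4}$$
*For every $N$, equality holds if all $X_i$ are uniform on $[0,1/c]$ and all loads equal $k/r$ for some $r\in[N]$.*

*Proof.* We have $R(T)\ge k$ and $m_i(t)\le c_it$. Thus (2) gives $k\le E[(C+c_J)T]$, and (4) follows. In the uniform case $c_i=c$, and the $r$-th smallest of the $X_i$ has mean $r/(c(N+1))$. Hence $\lambda(\boldsymbol l)=k/(c(N+1))$. ∎

A correction of order $\delta$ is also necessary for shifted exponential runtimes.

**Proposition 1.** *In the shifted exponential model:*

*(a) Every cluster satisfies $\lambda^{\mathrm{opt}}\ge(1-1/e)T^\star$.*

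*(b) For every $N$, a cluster of $N$ identical workers with $z_i=e^{\mathcal H_N}$ satisfies $\lambda^{\mathrm{opt}}\le(1-e^{-\mathcal H_N})T^\star$.*

*Proof.* (a) For $x\ge\alpha_i$ we have $E[\min\{X_i,x\}]=\alpha_i+F_i(x)/\mu_i$. Therefore $E[\min\{X_i,x\}]\ge F_i(x)E[X_i]$ for all $x\ge0$. By (3) and the independence of $T_i$ and $\tau_+$,
$$E[T]\ge E[\min\{T_i,\tau_+\}]\ge l_i\Pr(T_i\le T)\,E[X_i].$$
Dividing by $E[X_i]$ and summing gives $k\le E[T]\sum_i1/E[X_i]$, a work-conservation bound of the kind used in [13]. By (1), $c_iE[X_i]=1-(\log z_i)/z_i\ge1-1/e$, which proves (a).

(b) The uncoded allocation $l_i=k/N$ has expected latency
$$\frac kN\Big(\alpha+\frac{\mathcal H_N}{\mu}\Big)=\frac{k(z-1)}{N\mu},$$
whereas $T^\star=kz/(N\mu)$. ∎

For $N=1$, part (b) shows that (a) is tight. For large $N$, we have $e^{-\mathcal H_N}\sim e^{-\gamma}/N$, where $\gamma$ is Euler's constant.

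**Remark 1 (uniform load allocation).** Let $X_{r:N}$ be the $r$-th smallest of the $X_i$. Lemma 1 with $l_i=1$ and $k=r$ gives $E[\sum_iF_i(X_{r:N})]\ge r-1$. For shifted exponential workers with a common shift $\alpha$, the function $\sum_iF_i$ is concave and increasing on $[\alpha,\infty)$. By Jensen's inequality, $E[X_{r:N}]$ is at least the solution $x\ge\alpha$ of $\sum_iF_i(x)=r-1$. So the balance equation of [4, Theorem 3] and [3, Theorem 4] yields a lower bound for every $N$ once $r$ is replaced by $r-1$.

For general $F_i$ with $c_1\ge\dots\ge c_N$, discarding the first $j-1$ workers and applying (4) gives
$$E[X_{r:N}]\ge\max_{j\in[r]}\frac{r+1-j}{c_j+\sum_{i\ge j}c_i}.$$
The corresponding bound of [7], as stated in [8, Lemma 3.4], has the denominator $8\sum_{i\ge j}c_i$.

### B. Capped Load Allocation

The Lambert allocation gives a very large load to a worker whose success probability $q_i$ is small. This maximizes the expected return, but it can be bad for the latency.

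**Remark 2 (failure of the Lambert allocation).** Consider $N$ shifted exponential workers in two groups, all with $c_i=1/N$, so that $T^\star=k$. Let group 2 have $N_2<N$ workers with $q_i=1/N$, and let the others have $q_i>1-N_2/N$. Since $l_i^*=k/(Nq_i)$, each worker of group 2 receives exactly $k$ rows, and group 1 receives fewer than $k$ rows in total. The master must therefore wait for a worker of group 2. These workers have $\mu_i=1/(N-1)$ by (1), so
$$\lambda(\boldsymbol l^*)\ge\frac{N-1}{N_2}\,T^\star.$$
This is about $2T^\star$ for equal groups and is $(N-1)T^\star$ for $N_2=1$, although $\delta=1/N$.

For $L>0$ and $\rho>0$, we define the *capped allocation*
$$l_i=\frac1\rho\min\{l_i^*,Lk\}.\tag{5}$$
Let $S=\{i:l_i^*>Lk\}$ be the set of capped workers, and put
$$\varepsilon_L=\frac1{2L}\sum_{i\in S}\Big(\frac{c_i}C\Big)^2\le\frac{\delta}{2L}.$$

In the rest of this subsection all $F_i$ are IFRA. We normalize so that $C=1$ and $k=\rho$. Then $T^\star=k$ and $l_i=\min\{1/x_i^*,L\}$.

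We compare the cluster with an exponential one. Define
$$a_i=\begin{cases}c_i/L,&i\in S,\\-\log(1-q_i),&i\notin S.\end{cases}$$
We claim that
$$\Pr(T_i>t)\le e^{-a_it}\qquad\text{for }t\ge1.\tag{6}$$
For $i\notin S$, this is the IFRA inequality $1-F_i(tx_i^*)\le(1-q_i)^t$. For $i\in S$, we use that $-x^{-1}\log(1-F_i(x))$ is nondecreasing and is at least $F_i(x)/x$. It is therefore at least $c_i$ for all $x>x_i^*$. This includes the case $x_i^*=0$, in which the supremum $c_i$ is approached as $x\to0$. Taking $x=t/L>x_i^*$ proves (6).

Let $\tilde T_i$ be independent exponential variables with rates $a_i$, where $\tilde T_i=0$ if $a_i=\infty$. Define $\tilde R$ and $\tilde T$ from these finishing times, with the same loads and the same $k$. By (6), we can couple the clusters so that $T_i\le\max\{1,\tilde T_i\}$ for all $i$. Writing $Q(t)=\Pr(\tilde T>t)$, we obtain
$$\lambda(\boldsymbol l)\le\Lambda:=E[\max\{1,\tilde T\}]=1+\int_1^\infty Q(t)\,dt.\tag{7}$$

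For $t>0$, let $M(t)=E[\tilde R(t)]=\sum_il_i(1-e^{-a_it})$. An uncapped worker contributes exactly $c_i$ to $M(1)$. A capped worker contributes between $c_i-c_i^2/(2L)$ and $c_i$. Hence
$$1-\varepsilon_L\le M(1)\le1.\tag{8}$$
Since $l_i\le L$ and $1-e^{-a_it}\le a_it$,
$$\operatorname{Var}\tilde R(t)=\sum_il_i^2e^{-a_it}(1-e^{-a_it})\le L\,t\,M'(t).\tag{9}$$
Workers with $a_i=\infty$ contribute zero to the variance and to all derivatives of $M$.

We also have the "new better than used" property [12]
$$Q(t+u)\le Q(t)Q(u)\qquad\text{for }t,u>0.\tag{10}$$
To see this, regard $\tilde T_i$ as the first point of a Poisson process, where a worker with $a_i=\infty$ has a point in every interval. If the workers with a point in $[0,t+u]$ hold fewer than $k$ rows, then the same is true for each of $[0,t]$ and $(t,t+u]$. The last two events are independent.

**Lemma 2.** *If $t_0>0$ and $M(t_0)>k$, then $E[\tilde T]<\infty$ and*
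$$E[(\tilde T-t_0)_+]\le\frac{L\,(t_0+E[\tilde T])}{M(t_0)-k}.$$

*Proof.* The total load exceeds $k$, so $\tilde T\le\max_i\tilde T_i$ is integrable. Chebyshev's inequality and (9) give
$$\int_{t_0}^\infty\frac{Q(t)}t\,dt\le\int_{t_0}^\infty\frac{L\,M'(t)}{(M(t)-k)^2}\,dt\le\frac L{M(t_0)-k}.$$
By (10), $\int_u^\infty Q(t)\,dt\le Q(u)E[\tilde T]$. Using $1=t_0/t+\int_{t_0}^tt_0u^{-2}du$ and exchanging the integrals, we get
$$\int_{t_0}^\infty Q(t)\,dt=t_0\int_{t_0}^\infty\frac{Q(t)}t\,dt+\int_{t_0}^\infty\frac{t_0}{u^2}\int_u^\infty Q(t)\,dt\,du\le(t_0+E[\tilde T])\int_{t_0}^\infty\frac{Q(t)}t\,dt.$$
The two estimates together prove the lemma. ∎

**Theorem 2.** *Assume that all $F_i$ are continuous and IFRA. If $0<\rho\le1-\varepsilon_L-\sqrt{2L}$, then the allocation (5) satisfies*
$$\frac{T^\star}{\lambda(\boldsymbol l)}\ge\rho-\sqrt{2L}.\tag{11}$$
*Consequently, every such cluster satisfies*
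$$1-3\delta^{1/3}\le\frac{T^\star}{\lambda^{\mathrm{opt}}}\le1+\delta.\tag{12}$$
*Moreover, the choice $L=\rho=1/3$ gives $\lambda(\boldsymbol l)\le5.1\,T^\star$ for every value of $\delta$.*

*Proof.* By (8), $M(1)-k\ge\sqrt{2L}$. Lemma 2 with $t_0=1$ gives
$$\Lambda-1\le(1+\Lambda)\sqrt{L/2}\le\Lambda\sqrt{2L}.$$
Thus $k/\Lambda\ge\rho(1-\sqrt{2L})\ge\rho-\sqrt{2L}$, and (11) follows from (7).

The upper bound in (12) is Theorem 1. The lower bound is trivial for $\delta\ge1/27$. Otherwise it is (11) with $L=\delta^{2/3}/2$ and $\rho=1-2\delta^{1/3}$.

Finally, let $L=k=1/3$. The event $\tilde T>1$ requires that no capped worker finishes by time $1$, which has probability $\prod_{i\in S}e^{-3c_i}$. It also requires that the return $R_0$ of the uncapped workers at time $1$ is less than $k$. Since $1-3^{-y}\ge2y/3$ on $[0,1]$,
$$\Pr(R_0<k)\le3E[3^{-R_0/k}]\le3\prod_{i\notin S}\Big(1-\frac{2q_il_i}{3k}\Big)\le3\prod_{i\notin S}e^{-2c_i}.$$
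Hence $Q(1)\le3e^{-2}<1$. By (10), $\Lambda\le\sum_{j\ge0}Q(1)^j$, so $\Lambda/k\le3/(1-3e^{-2})<5.1$. ∎

For $L=\max_il_i^*/k$, no worker is capped. For fixed shifted exponential groups this $L$ is $O(1/N)$. Theorems 1 and 2 then recover the asymptotic exactness of $T^\star$ known from [2], [3], with an explicit error bound.

### C. Asymptotic Behavior of the Worst Case

We now show that the cube root in (12) cannot be avoided, and we find its coefficient. Let
$$\kappa=\frac32(2\pi)^{-1/3}=0.8128\ldots$$

**Theorem 3.**

*(a) For every sequence of clusters with continuous IFRA runtimes and $\delta\to0$,*
$$\limsup\ \delta^{-1/3}\Big(\frac{\lambda^{\mathrm{opt}}}{T^\star}-1\Big)\le\kappa.$$
*The same holds when the allocations are restricted to the form (5).*

*(b) For even $N$, consider two groups of $N/2$ shifted exponential workers. Assume that all rates $c_i$ are equal, so that $\delta=1/N$, and that the group parameters satisfy $\alpha_{(1)}\mu_{(1)}\ge\sqrt N$ and $\alpha_{(2)}\mu_{(2)}\le1/N$. Then, as $N\to\infty$,*
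$$\lambda^{\mathrm{opt}}=\big(1+(\kappa+o(1))N^{-1/3}\big)T^\star.$$

The exponent comes from a conflict in choosing the load of a memoryless worker. Let this load be a fraction $L$ of the job. If $L$ is small, many such workers finish early and stay idle, at a relative cost of order $\delta/L$. If $L$ is large, their total return fluctuates on the scale $\sqrt L$. The deterministic workers cannot absorb this fluctuation, because their finishing times are fixed in advance. The sum $\delta/L+\sqrt L$ is at least of order $\delta^{1/3}$.

The next lemma makes this rigorous for all allocations, including those that stagger the deterministic workers or give some workers the whole job.

**Lemma 3.** *Let $k=1$ and let $N$ be even. Suppose that $X_i=N$ for $N/2$ workers, and that the other $X_i$ are independent exponential variables with mean $N$. Then every sequence of allocations satisfies*
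$$\liminf_{N\to\infty}N^{1/3}(E[T]-1)\ge\kappa.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Part (a) is proved in Appendix A, and it gives the upper bound in (b).

For the lower bound, normalize so that $k=1$ and $c_i=1/N$. Then $T^\star=1$ and $\mu_i=z_i/N$. In group 1 we have $z_i\ge\sqrt N$, so
$$X_i\ge\alpha_i=N\Big(1-\frac{1+\log z_i}{z_i}\Big)=N\big(1-o(N^{-1/3})\big).$$
In group 2, the inequality $z_i-1-\log z_i\le1/N$ gives $z_i=1+O(N^{-1/2})$. Here $X_i$ is at least the exponential variable $X_i-\alpha_i$, whose mean is $N/z_i$.

Thus all runtimes are at least $1-o(N^{-1/3})$ times those of the cluster in Lemma 3. The latency is nondecreasing and homogeneous of degree one in the runtimes, so the lemma gives the result. ∎

**Remark 3.** Theorems 1 and 3 say how large a cluster must be for $T^\star$ to be reliable. To guarantee $|\lambda^{\mathrm{opt}}/T^\star-1|\le\epsilon$ for all continuous IFRA clusters, or only for all shifted exponential clusters with two groups, the threshold on $1/\delta$ is
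$$(1+o(1))\frac{27}{16\pi}\,\epsilon^{-3}\qquad\text{as }\epsilon\to0.$$

## IV. Numerical Examples

The table evaluates our formulas for $\delta=1/N$, as percentages of $T^\star$. No simulation is involved. The fourth column is an asymptotic leading term and is not a bound at finite $N$.

| $N$ | Largest shortfall (Theorem 1) | Shortfall of the example in Proposition 1(b) | $\kappa N^{-1/3}$ (Theorem 3) | Bound on the excess (Theorem 2) |
|---|---|---|---|---|
| $100$ | 0.99% | 0.56% | 17.5% | 183% |
| $2500$ | 0.040% | 0.022% | 6.0% | 28.4% |
| $10^6$ | 0.0001% | 0.000056% | 0.81% | 3.1% |

We next consider the five groups simulated in [3], with sizes $(300,400,500,600,700)$, straggling parameters $(16,12,8,4,1)$, and unit shifts. By (1), the rates are approximately $(0.800,0.762,0.699,0.577,0.318)$, and $C\approx1463$. Theorem 1 certifies that no allocation improves on $T^\star$ by more than $0.055\%$. Theorem 2 with no capped worker gives $\lambda^{\mathrm{opt}}\le1.073\,T^\star$.

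## V. Conclusion

We compared the Lambert $W$ latency formula with the true optimum, uniformly in the worker parameters. Adding one copy of the best worker turns the formula into a lower bound for all continuous runtimes with finite rates. For IFRA runtimes, capped loads come within a relative error of $(\kappa+o(1))\delta^{1/3}$ of the formula, and two groups of shifted exponential workers show that no allocation does better in the worst case. Both estimates are sharp within the IFRA class.

One constant is left open. If only shifted exponential runtimes are allowed, the coefficient $1$ of $\max_ic_i$ in (4) might be reduced. Proposition 1 with $N=1$ shows that it cannot go below $1/(e-1)$.

## Appendix A: Proof of Theorem 3(a)

We use the notation and normalization of Section III-B, and put $\eta=\delta^{1/3}$. Let
$$\chi(q)=\frac{1-q}{q}\log\frac1{1-q},$$
extended continuously by $\chi(0)=1$ and $\chi(1)=0$. Its values lie in $[0,1]$. It suffices to prove the claim along subsequences on which $\sum_ic_i\chi(q_i)$ converges, say to $\beta\in[0,1]$.

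Fix $\ell>0$ and take $L=\ell\eta^2$. A capped worker satisfies
$$q_i=c_ix_i^*<\frac{c_i}L=a_i\le\frac\eta\ell.$$
Thus $\chi(q_i)\to1$ and $e^{-a_i}\to1$ uniformly over $S$. The contribution of worker $i$ to $M'(1)$ is $c_ie^{-a_i}$ for $i\in S$, and is $c_i\chi(q_i)$ otherwise. It follows that
$$M'(1)\to\beta,\qquad\sum_{i\in S}c_i\le\beta+o(1),\qquad\varepsilon_L\le\Big(\frac\beta{2\ell}+o(1)\Big)\eta.\tag{13}$$

If $\beta=0$, we apply (11) with $\rho=1-\varepsilon_L-\sqrt{2L}$. The limit superior in the theorem is then at most $\sqrt{8\ell}$, which is less than $\kappa$ for small $\ell$.

Assume now that $\beta>0$, and choose $k=\rho=M(1)$. Since $a^2\le e^a-1$ for $a\ge0$, we have, for $t\ge1$,
$$|M''(t)|\le\sum_il_ia_i^2e^{-a_i}\le M(1)\le1.$$
For fixed $y>0$ and $t=1+\eta y$, this bound, (9), and (13) give
$$M(t)-k=(\beta y+o(1))\eta,\qquad\operatorname{Var}\tilde R(t)\le(\ell\beta+o(1))\eta^2.\tag{14}$$

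The independent summands of $\tilde R(t)/\eta$ are bounded by $\ell\eta\to0$. By the Lindeberg–Feller theorem, $(\tilde R(t)-M(t))/\eta$ has a centered normal limit, possibly degenerate, along any subsequence on which its variance converges. The limiting variance is at most $\ell\beta$. Since $Q(t)=\Pr(\tilde R(t)<k)$, we obtain
$$\limsup Q(1+\eta y)\le\Phi\big(-y\sqrt{\beta/\ell}\big).\tag{15}$$

To control the tail, fix $y_0>0$ and put $t_0=1+\eta y_0$. Lemma 2 and (14) give
$$E[(\tilde T-t_0)_+]\le\Big(\frac{\ell}{\beta y_0}+o(1)\Big)\eta\,(t_0+E[\tilde T]).$$
As $E[\tilde T]\le t_0+E[(\tilde T-t_0)_+]$, this implies $E[\tilde T]\le1+o(1)$. We split the integral in (7) at $t_0$, and apply (15) with the reverse Fatou lemma on $[0,y_0]$. This gives
$$\limsup\frac{\Lambda-1}\eta\le\int_0^{y_0}\Phi\big(-y\sqrt{\beta/\ell}\big)\,dy+\frac{2\ell}{\beta y_0}.$$
The right-hand side tends to $\sqrt{\ell/(2\pi\beta)}$ as $y_0\to\infty$. Since $T^\star=k\ge1-\varepsilon_L$, we conclude from (13) that
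$$\limsup\frac1\eta\Big(\frac{\lambda(\boldsymbol l)}{T^\star}-1\Big)\le\frac\beta{2\ell}+\sqrt{\frac{\ell}{2\pi\beta}}.$$
For $\ell=(2\pi)^{1/3}\beta$, this bound equals $\kappa$. ∎

## Appendix B: Proof of Lemma 3

Put $\delta=1/N$ and $\eta=\delta^{1/3}$. Suppose that the lemma fails. We pass to a subsequence on which $E[T]-1\le\kappa'\eta$ for a constant $\kappa'\in(0,\kappa)$. Lowering a load greater than $1$ to $1$ cannot increase $T$, so we assume that all $l_i\le1$.

Let $G_1$ be the deterministic group and $G_2$ the exponential group, with returns $R_1(t)$ and $R_2(t)$. For $i\in G_1$ we have $T_i=l_i/\delta$. For $i\in G_2$, the time $T_i$ is exponential with rate $\delta/l_i$, and $T_i=0$ if $l_i=0$. Let $(\mathcal F_t)$ be the filtration generated by the completions, for which $T$ is an integrable stopping time.

*Step 1: Decomposition of the excess.* Define
$$I(t)=\delta\sum_{i\in G_2}(t-T_i)_+,\qquad Y(t)=R_2(t)+\frac t2-1,\qquad\omega(t)=\delta\,|\{i\in G_1:T_i>t\}|.$$
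The processes $I$ and $Y$ are nondecreasing, and $\omega$ is deterministic.

For $i\in G_2$, the process $l_i\mathbf 1\{T_i\le t\}-\delta\min\{t,T_i\}$ is a martingale starting at zero. It is dominated by the integrable variable $l_i+\delta T_i$. Optional stopping gives $E[R_2(T)]=E[T]/2-E[I(T)]$, that is,
$$E[T]-1=E[Y(T)]+E[I(T)].\tag{16}$$
We have $R_1(t)\le t(1/2-\omega(t))$ and $R(T)\ge1$. Therefore
$$Y(T)\ge\frac T2-R_1(T)\ge T\omega(T)\ge0.\tag{17}$$
Both terms on the right of (16) thus lie in $[0,\kappa\eta]$.

*Step 2: Reduction to a deterministic time.* Let
$$s=\min\{t\ge0:\omega(t)\le\sqrt\eta\},\qquad\mathcal E=\{T\ge s\}\in\mathcal F_s.$$
By (17), $E[T;\mathcal E^c]\le\kappa\sqrt\eta$. Markov's inequality gives $\Pr(T\le t)\le E[R(t)]\le t$. Splitting $\mathcal E^c$ according to whether $T\le\eta^{1/4}$, we obtain
$$\Pr(\mathcal E^c)\le(1+\kappa)\eta^{1/4}\to0.$$
In particular, $s\le E[T]/\Pr(\mathcal E)\le1+o(1)$.

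For $t\ge s$,
$$R_1(t)\le s\big(\tfrac12-\omega(s)\big)+t\,\omega(s)\le\tfrac s2+\sqrt\eta\,(t-s).$$
By (17), it follows that $Y(T)\ge(1/2-\sqrt\eta)(T-s)$ on $\mathcal E$. On the same event, optional stopping gives
$$E[R_2(T)-R_2(s)\mid\mathcal F_s]\le\tfrac12E[T-s\mid\mathcal F_s].$$
Combining the two facts, we have on $\mathcal E$, for large $N$,
$$E[Y(T)\mid\mathcal F_s]-Y(s)\le E[T-s\mid\mathcal F_s]\le\frac{E[Y(T)\mid\mathcal F_s]}{1/2-\sqrt\eta}.$$
This rearranges to
$$-Y(s)\le\frac{1+2\sqrt\eta}{1-2\sqrt\eta}\,E[Y(T)\mid\mathcal F_s].$$
Also $Y(s)\le Y(T)$ on $\mathcal E$, and $Y(T)\ge0$ everywhere. Hence
$$E[Y(T)]\ge(1-4\sqrt\eta)\,E[|Y(s)|;\mathcal E].\tag{18}$$
In particular, $E[|Y(s)|;\mathcal E]=O(\eta)$. Since $E[R_2(s)]\le s/2$,
$$\Pr(\mathcal E)\Big(1-\frac s2\Big)=E[R_2(s)-Y(s);\mathcal E]\le\frac s2+O(\eta).$$
Together with the upper bound on $s$, this shows that $s\to1$.

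The variable $I(s)$ is a sum of independent terms in $[0,\delta s]$, so $\operatorname{Var}I(s)\le\delta sE[I(s)]$. Therefore
$$E[I(T)]\ge E[I(s);\mathcal E]\ge\Pr(\mathcal E)E[I(s)]-\sqrt{\delta sE[I(s)]}.$$
As $E[I(T)]\le\kappa\eta$, this implies first that $E[I(s)]=O(\eta)$, and then that
$$E[I(T)]\ge E[I(s)]-o(\eta).\tag{19}$$

By (18) and $\Pr(\mathcal E)\to1$, the variables $Y(s)/\eta$ are tight. We pass to a further subsequence on which $Y(s)/\eta$ converges in distribution to some $Z$, and $E[I(s)]/\eta$ converges to some $u\in[0,\infty)$. Fatou's lemma, (16), (18), and (19) give
$$E|Z|+u\le\kappa'.\tag{20}$$

*Step 3: Almost all exponential workers have intermediate loads.* For $i\in G_2$, put
$$\theta_i=\frac{\delta s}{l_i}\in(0,\infty],\qquad v_i=e^{-\theta_i}(1-e^{-\theta_i}).$$
Direct integration gives
$$E[I(s)]=\delta s\sum_{i\in G_2}\psi(\theta_i),\qquad\psi(\theta)=1-\frac{1-e^{-\theta}}\theta.\tag{21}$$
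The function $\psi$ is increasing, with $\psi(\infty)=1$ and $\psi(\theta)\sim\theta/2$ as $\theta\to0$. Since $E[I(s)]=O(\eta)$, only $O(\sqrt\eta\,N)$ workers have $\theta_i>\eta^{1/2}$.

Let $\varphi_N$ and $\varphi$ be the characteristic functions of $Y(s)/\eta$ and $Z$. Then $\varphi_N\to\varphi$ uniformly on compact sets. Up to a constant, $Y(s)$ is a weighted sum of independent Bernoulli variables, so
$$|\varphi_N(\xi)|=\prod_{i\in G_2}\Big(1-2v_i\big(1-\cos\tfrac{\xi l_i}\eta\big)\Big)^{1/2}\le\exp\Big(-\sum_{i\in G_2}v_i\big(1-\cos\tfrac{\xi l_i}\eta\big)\Big).\tag{22}$$

Let $H=\{i\in G_2:\theta_i<\eta^{3/2}\}$. For large $N$, each $i\in H$ satisfies $s\eta^{3/2}<l_i\le1$ and $v_i\ge\theta_i/2=\delta s/(2l_i)$. Fix $\xi_0>0$ so small that $\varphi$ has no zero in $[0,\xi_0]$. We use the elementary inequality $1-(\sin y)/y\ge\min\{1,y^2\}/7$ for $y>0$. For large $N$ and every $i\in H$, it gives
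$$\frac1{\xi_0}\int_0^{\xi_0}v_i\big(1-\cos\tfrac{\xi l_i}\eta\big)\,d\xi\ge\frac{\delta s}{14}\min\Big\{\frac1{l_i},\frac{\xi_0^2\,l_i}{\eta^2}\Big\}\ge\frac{\delta s}{14}.$$
Summing over $H$ and using (22), we get
$$\limsup\delta|H|\le14\max_{0\le\xi\le\xi_0}\big(-\log|\varphi(\xi)|\big).$$
The right-hand side tends to zero as $\xi_0\to0$. Hence the set
$$B=\{i\in G_2:\eta^{3/2}\le\theta_i\le\eta^{1/2}\}$$
satisfies $\delta|B|\to1/2$.

*Step 4: Idle time against fluctuation.* Uniformly over $i\in B$, we have $\theta_i\to0$ and $l_i/\eta\le s\sqrt\eta\to0$. By (21),
$$\delta\sum_{i\in B}\theta_i\le(2u+o(1))\eta.$$
For fixed $\xi\ne0$, the identities $l_i=\delta s/\theta_i$ and $\delta=\eta^3$, followed by the Cauchy–Schwarz inequality, give
$$\sum_{i\in B}v_i\big(1-\cos\tfrac{\xi l_i}\eta\big)=(1+o(1))\frac{\xi^2\eta}2\,\delta\sum_{i\in B}\frac1{\theta_i}\ge(1+o(1))\frac{\xi^2\eta}2\cdot\frac{(\delta|B|)^2}{\delta\sum_{i\in B}\theta_i}.$$
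If $u=0$, this sum would diverge. By (22), $\varphi$ would then vanish at every $\xi\ne0$, contrary to its continuity at zero. So $u>0$, and (22) yields
$$|\varphi(\xi)|\le e^{-\xi^2/(16u)}.$$

Finally, we use $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$ to obtain
$$E|Z|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(\xi)}{\xi^2}\,d\xi\ge\frac2\pi\int_0^\infty\frac{1-e^{-\xi^2/(16u)}}{\xi^2}\,d\xi=\frac1{\sqrt{4\pi u}}.$$
By the inequality of arithmetic and geometric means,
$$E|Z|+u\ge\frac1{4\sqrt{\pi u}}+\frac1{4\sqrt{\pi u}}+u\ge3(16\pi)^{-1/3}=\kappa.$$
This contradicts (20). ∎
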